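# Sharp Limits of Ordering-Free Inference under the λ-Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2016) proposed tests for a mean that are asymptotically exact when the dependence ordering is unknown, under bounds on a dependence measure $\lambda_n(k)$. This paper determines how accurate any test can be under such bounds. Consider scalar observations with variance at most one and bounded higher moments. Suppose that $\lambda_n(k)\le N^{1-k}$ for a single fixed even order $k=2q$, and require power $\beta$ at distance $\delta$ from the null. If $\delta\to0$, $N\delta^2\to\infty$ and $N=o(n)$, the smallest worst-case absolute gap between the null rejection probability and the level $\alpha$ is asymptotic to $\frac12(\beta-\alpha)\,q!\,(N\delta^2)^{-q}$. The formula also holds for $k=2q+1$ if $(N\delta^2)^q=o(n\delta^2)$, and an example with $k=5$ shows that this restriction cannot be dropped. The paper also finds the exact constants when the coefficients up to order $k$ obey the bounds implied by a dependency graph of fixed degree, and when they vanish.

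**Key words.** Ordering-Free Inference; Randomized Subsampling; Size Distortion; Lower Bounds; Limited Independence

**JEL Classification:** C12, C14, C21

## 1. Introduction

A researcher with a large cross-section often believes that each observation is related to only a few others, but cannot say which ones. Song (2016) showed that a hypothesis on the mean can still be tested with asymptotically exact size. His randomized subsampling tests rely on the $\lambda$-coefficient $\lambda_n(k)$, which measures how hard it is, on average, to split $k$ randomly chosen observations into two uncorrelated groups. His validity conditions involve orders up to eight.

These tests trade accuracy against power. When his U-type test is tuned to detect a mean of order $\delta$, its size error bound contains a term of order $(n\delta^2)^{-1}$. He compares two particular tests by this trade-off, which leaves open what the best test can achieve.

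This paper answers the question for scalar observations with bounded moments and a fixed order $k$, in the regime where $\delta\to0$ more slowly than the standard error. There are three findings.

First, one coefficient of even order $k=2q$ determines the answer. If $\lambda_n(k)\le N^{1-k}$ with $N=o(n)$, and variances are at most one, the optimal size error is
$$
(1+o(1))\,\frac{\beta-\alpha}{2}\,\frac{q!}{(N\delta^2)^{q}} .
$$
The upper bound uses no coefficient of lower order. The lower bound covers all tests, randomized or not.

Second, odd orders behave differently. The formula extends to $k=2q+1$ when $(N\delta^2)^q=o(n\delta^2)$, but not in general. The conditions $\lambda_n(4)=0$, $\lambda_n(5)=0$ and $\lambda_n(6)=0$, each imposed alone, give optimal size errors of order $(n\delta^2)^{-2}$, $(n\delta^2)^{-1}$ and $(n\delta^2)^{-3}$.

Third, if the coefficients up to order eight obey the bounds of a dependency graph of fixed degree, the optimal size error has order $(n\delta^2)^{-4}$. Thus the known bound can be raised to the fourth power and no further. The order stays the same when all these coefficients vanish, but the constant then comes from a weighted Chebyshev problem.

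**Literature Review:** Leung (2022) extended Song's tests to any dependence under which the mean is $\sqrt n$-consistently estimable. He proposed balancing the size error against the detection rate, which makes both of order $n^{-1/3}$ for the U-type statistic. Kojevnikov and Song (2023) showed that the mean cannot be consistently discriminated from one large cluster when the long run variance has no upper bound. In the models below consistent tests exist, and the issue is their accuracy.

The proofs borrow several ideas. Tail bounds under exact $k$-wise independence are studied by Schmidt, Siegel and Srinivasan (1995), and their tightness by Bun and Steinke (2015). The duality between $k$-wise independence and sandwiching polynomials appears in Bazzi (2009) and Benjamini, Gurel-Gurevich and Peled (2012). The latter paper also uses the classical moment problem, which is the source of the factor $q!$. Cumulant bounds for dependency graphs are due to Janson (1988), and random partitioning is a standard decoupling device (de la Peña and Giné, 1999). The polynomial in Lemma 4.6 is an instance of the Chebyshev–Markov–Bernstein construction (Achieser, 1956). To the author's knowledge, the reduction to a single $\lambda$-coefficient and the optimal size errors below are new.

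**Organization of the Paper:** Section 2 sets up the problem and presents the results. Section 3 concludes. The appendix contains the proofs.

## 2. Optimal Size Control in Inference on the Mean

### 2.1. The Basic Set-Up

Fix integers $\bar k\ge k\ge2$ and numbers $M\ge1$ and $0<\alpha<\beta<1$. Put $q=\lfloor k/2\rfloor$. For $n\ge k$, let $\mathscr M_n$ be the set of laws $P$ of real random variables $X_1,\dots,X_n$ such that
$$
\mathbf EX_i=\mu(P),\qquad \mathrm{Var}(X_i)\le1,\qquad \mathbf E|X_i|^{2\bar k}\le M\qquad\text{for all }i .
$$
The null hypothesis is $\mu(P)=0$. A test is a measurable map $\varphi:\mathbf R^n\to[0,1]$, which gives the probability of rejection given the data. This includes randomized subsampling tests. Write $\overline X$ for the sample mean.

**Definition 2.1.** The *optimal size error* in a model $\mathscr P\subset\mathscr M_n$ at distance $\delta>0$ is
$$
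\omega^*(\delta;\mathscr P)=\inf_\varphi\ \sup_{P\in\mathscr P:\,\mu(P)=0}|\mathbf E_P\varphi-\alpha| .
$$
The infimum is over tests such that $\mathbf E_P\varphi\ge\beta$ for all $P\in\mathscr P$ with $|\mu(P)|\ge\delta$.

This quantity is nonincreasing in $\delta$ and nondecreasing in $\mathscr P$. It counts both over-rejection and under-rejection, as do Theorem 2.1 and Lemma D.7 of Song (2016). His Definition 2.1 constrains only the largest null rejection probability. That weaker requirement admits conservative tests, and the lower bounds below do not apply to it.

### 2.2. Models Based on the λ-Coefficient

For disjoint nonempty index sets $A_1$ and $A_2$, let $c_n(A_1,A_2)$ be the largest absolute correlation between a monomial in $(X_i)_{i\in A_1}$ and a monomial in $(X_i)_{i\in A_2}$. The monomials have degree at most $\bar k$ and may omit variables. A correlation with a constant is zero.

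Let $c_n(A)$ be the minimum of $c_n(A_1,A_2)$ over partitions of $A$ into two nonempty sets, with $c_n(\{i\})=1$. Then $\lambda_n(j)$ is the average of $c_n(A)$ over all sets $A$ of size $j$. For $\bar k=8$, this is Song's coefficient without a common shock. The moment condition ensures that the correlations exist.

We study two models. For $N\in[1,\infty]$, let
$$
\mathscr P_n(N)=\{P\in\mathscr M_n:\lambda_n(k)\le N^{1-k}\}.
$$
For a fixed integer $D\ge0$ and a fixed $B\ge1$, let
$$
\mathscr Q_n(D)=\Big\{P\in\mathscr M_n:\ \lambda_n(2)\le\frac D{n-1},\quad \lambda_n(j)\le B\Big(\frac D{n-1}\Big)^{j-1}\text{ for }3\le j\le k\Big\}.
$$
For large $B$ and $n$, the second model contains every law in $\mathscr M_n$ that has a dependency graph of maximum degree $D$ (Song, 2016, Lemma 2.1). The lower bounds come from two examples.

**Example 1: Blocks with Limited Independence.** Let $\mathscr B_n(m)$ consist of the laws of $\pm1$-valued observations with a common mean that can be divided into blocks of size at most $m$, any $k$ or fewer of which are independent. A set $A$ of size at most $k$ has $c_n(A)=0$ unless it lies within one block. Hence
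$$
\lambda_n(j)\le\Big(\frac{m-1}{n-1}\Big)^{j-1}\le\Big(\frac mn\Big)^{j-1},\qquad 2\le j\le k. \tag{2.1}
$$

**Example 2: Random Parities.** Take $\lfloor n/L\rfloor$ blocks of size $L=2^s$, and label the members of each block by $i\in\mathbf F_2^s$. Set $Z_i=(-1)^{u\cdot i+u_0}$, where $(u,u_0)$ is uniform on $\mathbf F_2^{s+1}$ and independent across blocks. Set $Z_i=0$ outside the blocks. Given $Z$, let the $X_i$ be independent signs with means $\eta Z_i$, where $0<\eta<1$.

Then $\lambda_n(5)=0$. To see this, consider five indices in the blocks. A linear relation among their exponents involves an even number of them and cannot involve just two, so it involves four. Two different relations would add up to a relation involving two. Hence some index is in no relation, and that observation is independent of the other four. An observation outside the blocks is independent of all others.

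### 2.3. Asymptotic Theory

Throughout, $N$ and $\delta$ may depend on $n$. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio is eventually bounded away from zero and infinity.

#### 2.3.1. A Single Coefficient

**Assumption 2.1.** (i) $\delta\to0$, $N\delta^2\to\infty$ and $N/n\to0$. (ii) If $k$ is odd, then $(N\delta^2)^q=o(n\delta^2)$.

The moment inequality in Song's Lemma 5.1 requires bounds at all orders up to $k$. For the sample mean, the top order suffices.

**Theorem 2.1.** *(i) If $k$ is even, there is $C$ depending only on $k,\bar k,M$ such that, for all $P\in\mathscr M_n$,*
$$
\|\overline X-\mu(P)\|_k\le C\big(\lambda_n(k)^{1/(2k-2)}+n^{-1/2}\big).
$$
*(ii) Under Assumption 2.1,*
$$
\sup_{P\in\mathscr P_n(N)}P\{|\overline X-\mu(P)|\ge\delta\}\sim\frac{q!}{(N\delta^2)^q}.
$$

The next theorem is the main result.

**Theorem 2.2.** *(i) Under Assumption 2.1,*
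$$
\omega^*(\delta;\mathscr P_n(N))\sim\frac{\beta-\alpha}2\,\frac{q!}{(N\delta^2)^q}.
$$
*(ii) Let $k$ be even and $N_*=\min(N,n)$. If $\delta\to0$ and $N_*\delta^2\to\infty$, then $\omega^*(\delta;\mathscr P_n(N))\asymp(N_*\delta^2)^{-q}$.*

*(iii) Let $k=5$. If $\delta\to0$ and $n\delta^2\to\infty$, then $\omega^*(\delta;\mathscr P_n(\infty))\asymp(n\delta^2)^{-1}$.*

Since $\mathscr P_n(\infty)\subset\mathscr P_n(N)$, part (iii) shows that the formula in (i) fails for $k=5$ when $(N\delta^2)^2/(n\delta^2)\to\infty$.

#### 2.3.2. The Coefficients of a Dependency Graph

Let $a_q$ be the solution $a>0$ of
$$
\sqrt{2a}\,\prod_{j=1}^q\big(1+\sqrt{1-t_j}\big)=\sqrt{1-\alpha}+\sqrt{\beta-\alpha}. \tag{2.2}
$$
Here $t_1,\dots,t_q$ are the complex roots of $t^q=-(1-\beta)/(2a)$, and the square roots have positive real part. Lemma 4.6 shows that the solution exists and is unique.

**Theorem 2.3.** *Suppose that $\delta\to0$ and $n\delta^2\to\infty$. Then, for even or odd $k$,*
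$$
\omega^*(\delta;\mathscr Q_n(D))\sim q!\Big(\frac{D+1}{n\delta^2}\Big)^q\times
\begin{cases}(\beta-\alpha)/2,&\text{if }D\ge1,\\ a_q,&\text{if }D=0.\end{cases}
$$

We have $a_1=(\beta-\alpha)/2$, but the two constants can be far apart for larger $q$. For $k=8$, $\alpha=0.05$ and $\beta=0.8$, they are $0.375$ and about $0.0006$.

#### 2.3.3. Heuristics and Discussions

One coefficient suffices because dependence spreads upward. If a set cannot be split into uncorrelated groups, it still cannot after adding an index correlated with one of its members. So among observations with many correlated partners, $\lambda_n(k)$ controls all lower orders, and their sum has nearly normal moments up to order $k$. The remaining observations contribute little variance. For even $k$, a decoupling argument shows that they also contribute little to the $k$-th moment.

Of the normal moment $(2q-1)!!$, an amount up to $q!$ can be moved far into the tails without changing the lower moments. A null distribution can therefore imitate an alternative with probability about $q!(N\delta^2)^{-q}$. Null rejection probabilities then spread over an interval whose length is $\beta-\alpha$ times this probability, and the best test centers the interval at $\alpha$.

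When $D=0$, polynomials in $\mu$ of degree at most $k$ have exactly unbiased estimators. A test then pays only for the distance between its power function and such a polynomial, which leads to (2.2).

#### 2.3.4. Implications for Randomized Subsampling

**Corollary 2.1.** *(i) Let $k$ be even, let $C_0\ge1$ be fixed, and let $\mathscr S_n\subset\mathscr M_n$ be defined by $b_n^j\lambda_n(j)\le C_0$ for $2\le j\le k$. If $b_n\le\sqrt n$, $\delta\to0$ and $b_n\delta\to\infty$, then $\omega^*(\delta;\mathscr S_n)\asymp(b_n\delta)^{-k}$.*

*(ii) For each $D\ge0$, $\ \inf_{\delta>0}\{\delta+\omega^*(\delta;\mathscr Q_n(D))\}\asymp n^{-q/(2q+1)}$.*

*(iii) For each $D\ge0$ and $K>0$, $\ \liminf_n\omega^*(K/\sqrt n;\mathscr Q_n(D))>0$.*

With $k=4$ and $k=8$, the conditions in (i) are Song's M-(ii) and U-(ii). Part (ii) evaluates Leung's balancing criterion over all tests. No test improves on $n^{-1/3}$ when only $\lambda_n(2)$ is restricted, while the optimum is $n^{-2/5}$ for $k=4$ and $n^{-4/9}$ for $k=8$. By (iii), every test with vanishing size error in these models loses the $\sqrt n$ rate.

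## 3. Conclusion

This paper finds the best trade-off between size error and detection distance that bounds on the $\lambda$-coefficient allow for a scalar mean. The optimal tests are randomized and use the constants of the model, so they serve mainly as benchmarks. For a single coefficient, two cases are not settled here: the exact constant when $N$ is not $o(n)$, and the order for odd $k\ge7$ when Assumption 2.1(ii) fails.

## 4. Appendix: Mathematical Proofs

Constants $C$ do not depend on $n$, $P$, $N$ or $\delta$. For $S\subset\{1,\dots,n\}$, define
$$
\overline X_S=\frac1n\sum_{i\in S}(X_i-\mu),\qquad \Lambda_j(S)=\frac1{n^j}\sum c_n(\{i_1,\dots,i_j\}),\qquad d_i=\frac1n\sum_{l\ne i}c_n(\{i,l\}).
$$
The middle sum is over ordered tuples of distinct elements of $S$. Thus $\Lambda_j(S)\le\lambda_n(j)$.

**Lemma 4.1.** *Let $P\in\mathscr M_n$.*

*(i) For $2\le j\le k$ and any indices, the joint cumulant satisfies $|\mathrm{cum}(X_{i_1},\dots,X_{i_j})|\le Cc_n(\{i_1,\dots,i_j\})$. Consequently,*
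$$
|\mathrm{cum}_j(\overline X_S)|\le C\sum_{l=1}^jn^{l-j}\Lambda_l(S).
$$

*(ii) If $t>0$ and $d_i\ge t+k/n$ for all $i\in S$, then $\Lambda_j(S)\le t^{j-k}\lambda_n(k)$ for $1\le j\le k$.*

*(iii)* $\displaystyle\mathrm{Var}(\overline X_S)\le\frac1n+\frac1n\sum_{i\in S}d_i\le\lambda_n(k)^{1/(k-1)}+\frac{k+1}n$.

**Proof:** (i) Let $A=\{i_1,\dots,i_j\}$. If $|A|=1$, use the moment bound. Otherwise take a partition $(A_1,A_2)$ attaining $c_n(A)$, and replace $(X_i)_{i\in A_2}$ by an independent copy. The cumulant becomes zero, and each mixed moment of degree at most $j$ changes by at most $Cc_n(A)$. The first claim follows because the cumulant is a fixed polynomial in these bounded moments. For the second, expand by multilinearity and group the tuples by their number $l$ of distinct entries.

(ii) Let $i_1\in A$ and $l\notin A$. A partition of $A\cup\{l\}$ either splits $A$ or equals $(A,\{l\})$. Since $c_n(\cdot,\cdot)$ is nondecreasing in both sets,
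$$
c_n(A\cup\{l\})\ge\min\{c_n(A),c_n(\{i_1,l\})\}\ge c_n(A)\,c_n(\{i_1,l\}).
$$
Apply this successively to $l=i_{j+1},\dots,i_k$ and sum over these indices. At each step at most $k$ values of $l$ are excluded. Hence
$$
\lambda_n(k)\ge\frac1{n^j}\sum_{i_1,\dots,i_j\text{ distinct}}c_n(\{i_1,\dots,i_j\})\,(d_{i_1}-k/n)_+^{k-j}, \tag{4.1}
$$
which gives (ii).

(iii) The first inequality follows from $|\mathrm{Cov}(X_i,X_l)|\le c_n(\{i,l\})$. The second follows from (4.1) with $j=1$ and Jensen's inequality. ∎

**Lemma 4.2.** *For $P\in\mathscr M_n$ and every $S$,*
$$
\|\overline X_S\|_{2q}\le C\big(\Lambda_{2q}(S)^{1/(2q)}+\|\overline X_S\|_2+n^{-1/2}\big).
$$

**Proof:** Put $j=2q$, $\ell=\|\overline X_S\|_j$ and $\sigma=\|\overline X_S\|_2$. We may assume that $j\ge4$. Assign the elements of $S$ independently and uniformly to groups $G_1,\dots,G_j$, and let $V_h=j\overline X_{G_h}$. Given the data, $V_h-\overline X_S$ is a sum of independent centered terms bounded by $j|X_i-\mu|/n$. By Hoeffding's and Jensen's inequalities,
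$$
\mathbf E|V_h-\overline X_S|^j\le C\,\mathbf E\Big(n^{-2}\sum_i(X_i-\mu)^2\Big)^q\le Cn^{-q}.
$$
So we can fix an assignment for which $\|V_h-\overline X_S\|_j\le Cn^{-1/2}$ for all $h$.

The expansion of $\mathrm{cum}(V_1,\dots,V_j)$ contains only tuples of distinct indices. By Lemma 4.1(i), its absolute value is at most $C\Lambda_j(S)$. A joint cumulant of order $j$ is multilinear and bounded by $C$ times the product of the $L^j$ norms. Replacing each $V_h$ by $\overline X_S$ in turn gives
$$
|\mathrm{cum}_j(\overline X_S)|\le C\Lambda_j(S)+Cn^{-1/2}(\ell+n^{-1/2})^{j-1}.
$$

Since $j$ is even and $\overline X_S$ is centered, $\mathrm{cum}_j(\overline X_S)-\ell^j$ is a fixed linear combination of products of moments. In each product, the orders lie in $[2,j-2]$ and sum to $j$. By interpolation, $\|\overline X_S\|_{j-2}\le\sigma^\theta\ell^{1-\theta}$ for some $\theta=\theta(j)\in(0,1]$. Each product is therefore at most $\sigma^\theta\ell^{j-\theta}$ in absolute value, and
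$$
\ell^j\le C\Lambda_j(S)+Cn^{-1/2}(\ell+n^{-1/2})^{j-1}+C\sigma^\theta\ell^{j-\theta}.
$$
One of the three terms is at least $\ell^j/3$, and each case gives the claim. ∎

**Lemma 4.3.** *Suppose that $Y_n$ is centered, has variance $v_n\le1+o(1)$, and has cumulants of orders $3,\dots,2q$ tending to zero. If $r_n\to\infty$, then $P\{|Y_n|\ge r_n\}\le(q!+o(1))r_n^{-2q}$.*

**Proof:** Let $h_n$ be the monic Hermite polynomial of degree $q$ for the normal law with variance $v_n$, with $h_n(y)=y^q$ if $v_n=0$. Its coefficients are bounded, and the first $2q$ moments of $Y_n$ are within $o(1)$ of those of this law. Hence $\mathbf Eh_n(Y_n)^2=q!\,v_n^q+o(1)$. Also $h_n(y)^2\ge(1-o(1))r_n^{2q}$ uniformly over $|y|\ge r_n$. Apply Markov's inequality. ∎

**Lemma 4.4.** *Under Assumption 2.1, along any sequence of laws in $\mathscr P_n(N)$,*
$$
P\{|\overline X-\mu|\ge\delta\}\le(q!+o(1))(N\delta^2)^{-q}.
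$$

**Proof:** For $q=1$, use Lemma 4.1(iii) and Chebyshev's inequality. Let $q\ge2$, put $r^2=N\delta^2$, and fix $\varepsilon\in(0,1/2)$. Note that $N\to\infty$. Define
$$
S_1=\Big\{i:d_i\ge\frac1{N\log N}+\frac kn\Big\}.
$$
By Lemma 4.1(ii), $\Lambda_l(S_1)\le(\log N)^kN^{1-l}$ for $l\le k$ and large $n$. By Lemma 4.1(i) and $N\le n$,
$$
|\mathrm{cum}_j(\sqrt N\,\overline X_{S_1})|\le C(\log N)^kN^{1-j/2}\to0,\qquad3\le j\le k.
$$
Lemmas 4.1(iii) and 4.3 now give
$$
P\{|\overline X_{S_1}|\ge(1-2\varepsilon)\delta\}\le(q!+o(1))(1-2\varepsilon)^{-2q}r^{-2q}. \tag{4.2}
$$

If $k$ is even, let $S_3$ be empty. If $k$ is odd, let $t=N^{-q}/\delta$ and $S_3=\{i\notin S_1:d_i<t+k/n\}$. In the odd case, Lemma 4.1(iii) gives
$$
P\{|\overline X_{S_3}|\ge\varepsilon\delta\}\le\frac{t+(k+1)/n}{\varepsilon^2\delta^2}=o(r^{-2q}). \tag{4.3}
$$
The last step uses $t\delta^{-2}r^{2q}=\delta^{2q-3}\to0$ and Assumption 2.1(ii).

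Let $S_2$ consist of the remaining indices. Since $S_2$ is disjoint from $S_1$, Lemma 4.1(iii) gives $\mathrm{Var}(\overline X_{S_2})=o(1/N)$. For even $k$, we have $\Lambda_{2q}(S_2)\le N^{1-2q}$. For odd $k$, Lemma 4.1(ii) gives $\Lambda_{2q}(S_2)\le N^{-2q}/t=\delta N^{-q}$. Both bounds are $o(N^{-q})$. By Lemma 4.2, $\|\overline X_{S_2}\|_{2q}=o(N^{-1/2})$, so
$$
P\{|\overline X_{S_2}|\ge\varepsilon\delta\}=o(r^{-2q}). \tag{4.4}
$$
Add (4.2)–(4.4) and let $\varepsilon\downarrow0$. ∎

**Lemma 4.5.** *Let $0<\delta'<\delta$, and suppose that $\mathrm{Var}(\overline X)=o(\min(\delta',\delta-\delta')^2)$ uniformly over a sequence of models $\mathscr P$. Let $\pi_n$ be the supremum of $P\{|\overline X|\ge\delta'\}$ over the null laws in $\mathscr P$. Then $\omega^*(\delta;\mathscr P)\le\frac12(\beta-\alpha+o(1))\pi_n$.*

**Proof:** Reject with probability $\beta_n$ if $|\overline X|\ge\delta'$, and with probability $\alpha-w_n$ otherwise, where $w_n=(\beta_n-\alpha)\pi_n/(2-\pi_n)$. By Chebyshev's inequality, $\pi_n\to0$, and we can choose $\beta_n\to\beta$ so that the power requirement holds for large $n$. Each null rejection probability lies between $\alpha-w_n$ and $\alpha-w_n+(\beta_n-\alpha+w_n)\pi_n=\alpha+w_n$. ∎

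For $a>0$, call an even polynomial $\Psi$ of degree at most $2q$ *$a$-admissible* if
$$
\Psi(0)=\alpha\qquad\text{and}\qquad\beta-ax^{2q}\le\Psi(x)\le1+ax^{2q}\quad\text{for all }|x|\ge1. \tag{4.5}
$$

**Lemma 4.6.** *Equation (2.2) has a unique solution $a_q>0$, which is continuous in $\beta$. If an $a$-admissible polynomial exists, then $a\ge a_q$. There is an $a_q$-admissible polynomial that maps $[-1,1]$ into $[\alpha,\beta]$.*

**Proof:** Put $\gamma=(1-\beta)/2$ and write $\Psi(x)=(1+\beta)/2-R(x^2)$, with $\deg R\le q$. Then (4.5) says that $R(0)=\gamma+\beta-\alpha$ and
$$
|R(t)|\le\gamma+at^q\qquad\text{for }t\ge1. \tag{4.6}
$$
We maximize $R(0)$ subject to (4.6). Let $w_j=\sqrt{1-t_j}$ and $H(w)=\prod_j(w_j+w)$, which is a real polynomial. With $t=1-w^2$, we have $aH(w)H(-w)=\gamma+at^q$. Define
$$
R_a(t)=\tfrac a2\big(H(w)^2+H(-w)^2\big).
$$
This is a polynomial in $t$ of degree $q$, with leading coefficient $(-1)^qa$. For $t=1+y^2$,
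$$
R_a(t)=(\gamma+at^q)\cos\big(2\arg H(\mathrm iy)\big),
$$
and $\arg H(\mathrm iy)$ increases from $0$ to $q\pi/2$ on $[0,\infty)$. So $R_a$ satisfies (4.6) and has $q$ zeros in $(1,\infty)$. It also equals $(-1)^l(\gamma+as_l^q)$ at points $1=s_0<\dots<s_{q-1}$.

Let $R$ satisfy (4.6), and let $e$ be its coefficient of $t^q$, so that $|e|\le a$. Lagrange interpolation gives
$$
R(0)=e(-1)^q\prod_ls_l+\sum_lR(s_l)\prod_{h\ne l}\frac{s_h}{s_h-s_l}.
$$
The last product has sign $(-1)^l$. Hence $R_a$ maximizes every term, and the maximum of $R(0)$ is $F(a)=R_a(0)$.

The function $F$ is continuous in $(a,\gamma)$. Adding a constant to $R_a$ shows that $F(a+\varepsilon)\ge F(a)+\varepsilon$. As $a\to0$, we have $H(1)/H(-1)\to1$, so $F(a)\to\gamma$. Thus $F(a)=\gamma+\beta-\alpha$ has a unique solution, it is continuous in $\beta$, and no admissible polynomial exists for smaller $a$.

Next, $H(1)>H(-1)>0$ and $F(a)\pm\gamma=\frac a2(H(1)\pm H(-1))^2$. Therefore $\sqrt{2a}\,H(1)=\sqrt{F(a)+\gamma}+\sqrt{F(a)-\gamma}$, and the equation $F(a)=\gamma+\beta-\alpha$ is equivalent to (2.2).

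Finally, $R_{a_q}$ is monotone on $[0,1]$ because all its zeros exceed one. So the corresponding $\Psi$ moves monotonically from $\Psi(0)=\alpha$ up to $\Psi(1)=\beta-a_q$. ∎

**Lemma 4.7.** *Suppose that $\delta\to0$ and $r^2=n\delta^2/m\to\infty$, where $m$ may depend on $n$. Then*
$$
\liminf_n\ \frac{r^{2q}}{q!}\,\omega^*(\delta;\mathscr B_n(m))\ge a_q .
$$
*If $m\ge2$ for all $n$, the same holds with $(\beta-\alpha)/2$ in place of $a_q$.*

**Proof:** Suppose that, along a subsequence, some tests meet the power requirement and have size error at most $\omega=a\,q!\,r^{-2q}$, where $a>0$ is fixed. We bound $a$ from below. The model is invariant under permutations and under $X\mapsto-X$. By averaging, we may assume that each test is an even function of $\sum_iX_i$.

*Step 1: Sandwiching polynomials.* Form $G=\lfloor n/m\rfloor$ blocks of size $m$, and note that $G\sim n/m\to\infty$. Let every observation in block $g$ equal a sign $\xi_g$. Let any leftover observations equal one further independent fair sign. The conditional rejection probability given $\xi$ is then an even function $f(Y)$ of $Y=G^{-1/2}\sum_g\xi_g$. Let $\mathcal Y$ be the set of possible values of $Y$, and let $\mathbf E_\mu$ refer to i.i.d. signs $\xi_g$ with mean $\mu$.

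Take any law on $\mathcal Y$ whose first $k$ moments agree with those under $\mathbf E_0$, and draw $\xi$ uniformly given $Y$. The conditional mean of a product of $j$ distinct signs is a polynomial of degree $j$ in $Y$. So the signs are fair and $k$-wise independent, and $|\mathbf Ef(Y)-\alpha|\le\omega$.

By linear programming duality, there are polynomials $p_\pm$ of degree at most $k$ such that
$$
p_-\le f\le p_+\text{ on }\mathcal Y,\qquad\mathbf E_0p_+(Y)\le\alpha+\omega,\qquad\mathbf E_0p_-(Y)\ge\alpha-\omega .
$$
Replace them by their even parts, which have degree at most $2q$. With $p=(p_++p_-)/2$ and $W=(p_+-p_-)/2$, we get
$$
|f-p|\le W\text{ on }\mathcal Y,\qquad\mathbf E_0W(Y)\le\omega. \tag{4.7}
$$

*Step 2: The limit of $W$.* Let $\mathcal Z$ be standard normal. On polynomials of degree at most $2q$, the map $Q\mapsto\mathbf E_0|Q(Y)|$ converges to the norm $\mathbf E|Q(\mathcal Z)|$, uniformly over bounded coefficients. So $W/\omega$ has bounded coefficients. Along a further subsequence it converges to a polynomial $W_\infty$ with $\mathbf EW_\infty(\mathcal Z)\le1$. Since $\mathcal Y$ becomes dense in $\mathbf R$, we have $W_\infty\ge0$.

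Let $w$ be the coefficient of $y^{2q}$ in $W_\infty$. If $w>0$, then $W_\infty=w|Q|^2$ for a monic complex polynomial $Q$ of degree $q$. Expanding in Hermite polynomials gives $\mathbf E|Q(\mathcal Z)|^2\ge q!$. Hence $0\le w\le1/q!$.

*Step 3: The limit of the power function.* Fix $x\in\mathbf R$. Under $\mathbf E_{\delta x}$, the variable $Y/r$ converges to $x$ in every moment. Therefore
$$
\mathbf E_{\delta x}W(Y)\to a\,q!\,w\,x^{2q}\le ax^{2q}.
$$
Expanding $p(Y)$ in the signs shows that $\Psi_n(x)=\mathbf E_{\delta x}p(Y)$ is an even polynomial of degree at most $2q$. By (4.7), it is bounded in $n$ for each $x$. So $\Psi_n$ converges to a polynomial $\Psi$ along a further subsequence.

Changing the mean of the leftover sign to $\delta x$ changes the rejection probability by $o(1)$. Hence $\beta-o(1)\le\mathbf E_{\delta x}f(Y)\le1$ for $|x|\ge1$, while $\mathbf E_0f(Y)\to\alpha$. By (4.7), $\Psi$ is $a$-admissible, and Lemma 4.6 gives $a\ge a_q$.

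*Step 4: Varying the long run variance.* Let $m\ge2$. For $v\in(0,1)$, choose $G'\le G$ with $G-G'$ even and $G'/G\to v$. Give the first $G'$ blocks independent fair signs. Rearrange the other $G-G'$ blocks into independent pairs $(\zeta,-\zeta)$ of fair signs. This is a null law in $\mathscr B_n(m)$. Its rejection probability is $\mathbf Ef(Y')$, where $Y'=G^{-1/2}\sum_{g\le G'}\xi_g$ takes values in $\mathcal Y$. By (4.7) and Step 2,
$$
|\mathbf Ep(Y')-\alpha|\le\omega+\mathbf EW(Y')=O(\omega).
$$
Use $q+1$ distinct values of $v$. The matrix of the moments $\mathbf E(Y')^{2j}$, $0\le j\le q$, converges to the invertible matrix with entries $(2j-1)!!\,v^j$. So all coefficients of $p-\alpha$ are $O(r^{-2q})$, and $\Psi(x)=\alpha+ex^{2q}$ for some $e$.

In (4.5), letting $x\to\infty$ gives $e\le a$, and taking $x=1$ gives $\alpha+e\ge\beta-a$. Hence $2a\ge\beta-\alpha$. ∎

**Proof of Theorem 2.1:** Part (i) follows from Lemmas 4.1(iii) and 4.2, since $\lambda_n(k)\le1$ and $k\le2k-2$.

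The upper bound in (ii) is Lemma 4.4. For the lower bound, let $r^2=N\delta^2$ and $m=\lfloor n/N\rfloor\to\infty$. By (2.1), $\mathscr B_n(m)\subset\mathscr P_n(N)$. Apply Lemmas 4.5 and 4.7 at distance $(1+r^{-1/2})\delta$, with threshold $\delta$. Together they give $\pi_n\ge(q!-o(1))r^{-2q}$. ∎

**Proof of Theorem 2.2:** (i) The lower bound is Lemma 4.7 with $m=\lfloor n/N\rfloor$. For the upper bound, use Lemmas 4.1(iii), 4.4 and 4.5 with threshold $\delta'=(1-r^{-1/2})\delta$, where $r^2=N\delta^2$.

(ii) The lower bound is Lemma 4.7 with $m=\lfloor n/N_*\rfloor$. For the upper bound, use Theorem 2.1(i), Markov's inequality and Lemma 4.5 with $\delta'=\delta/2$.

(iii) Lemma 4.1(iii) gives $\mathrm{Var}(\overline X)\le6/n$, so the upper bound follows from Chebyshev's inequality and Lemma 4.5.

For the lower bound, take a test with size error $\omega$ that meets the power requirement. As before, we may assume that on $\{-1,1\}^n$ it is an even function of the sum. In Example 2, set $\eta^2=(\beta-\alpha)/4$ and choose $L$ with $\delta\le\eta L/n<2\delta$. Each block of $Z$ is constant with probability $1/L$ and otherwise has sum zero. The number of constant blocks is thus binomial, with mean $\nu\asymp n/L^2\asymp(n\delta^2)^{-1}$.

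Let $\rho_0$ and $\rho_1$ be the rejection probabilities given that this number is zero and one. Then
$$
\mathbf E\varphi=\rho_0+\nu(\rho_1-\rho_0)+O(\nu^2).
$$
If the blocks of $Z$ are instead filled with independent pairs $(\zeta,-\zeta)$ of fair signs, we obtain a null law with $\lambda_n(5)=0$ and rejection probability $\rho_0$. So $|\rho_0-\alpha|\le\omega$.

To bound $\rho_1$, we use a theorem of Ehm (1991). A sum of $n$ independent Bernoulli variables with means $p_i$ and average $\bar p$ is within total variation distance $\sum_i(p_i-\bar p)^2/(n\bar p(1-\bar p))$ of the binomial law with parameters $(n,\bar p)$. Given one constant block, $\sum_iX_i$ is therefore within $2\eta^2$ of a sum of i.i.d. signs with mean $\pm\eta L/n$, for large $n$. The power requirement gives $\rho_1\ge\beta-2\eta^2$. We conclude that
$$
2\omega\ge\mathbf E\varphi-\rho_0\ge\nu\Big(\frac{\beta-\alpha}2-\omega\Big)-O(\nu^2),
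$$
which proves the lower bound. ∎

**Proof of Theorem 2.3:** By (2.1), $\mathscr B_n(D+1)\subset\mathscr Q_n(D)$, so Lemma 4.7 gives both lower bounds. Put $N=n/(D+1)$, $r^2=N\delta^2$ and $\delta'=(1-r^{-1/2})\delta$. The first inequality in Lemma 4.1(iii) gives $\mathrm{Var}(\overline X)\le1/N$. Lemma 4.1(i) gives $\mathrm{cum}_j(\overline X)=O(n^{1-j})$ for $2\le j\le k$. The upper bound for $D\ge1$ follows from Lemmas 4.3 and 4.5.

Now let $D=0$. Then $c_n(A)=0$ whenever $2\le|A|\le k$. By induction on $|A|$, mixed moments of degree at most $k$ factor as they do under independence. Define
$$
U_j=\frac1{(n\delta')^j}\sum_{i_1,\dots,i_j\text{ distinct}}X_{i_1}\cdots X_{i_j},\qquad x=\frac{\overline X}{\delta'},\qquad y=\frac{(\sum_iX_i^2)^{1/2}}{n\delta'} .
$$
Under the null, $\mathbf EU_j=0$ for $1\le j\le k$, and $\mathbf EU_q^2\le q!\,(n\delta'^2)^{-q}$. Also $U_1=x$. Newton's identities and the bound $|\sum_iX_i^l|\le(\sum_iX_i^2)^{l/2}$ for $l\ge2$ give
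$$
|U_j-x^j|\le Cy^2(|x|+y)^{j-2},\qquad2\le j\le k. \tag{4.8}
$$

Fix $\beta'\in(\beta,1)$. Let $a'$ and $\Psi(x)=\alpha+\sum_{j=1}^qe_jx^{2j}$ be the constant and polynomial of Lemma 4.6, with $\beta'$ in place of $\beta$. Put $T=\alpha+\sum_je_jU_{2j}$. Let $I=[\beta',1]$ if $|x|\ge1$, and $I=[0,1]$ otherwise. Define $\varphi$ as the point of $I$ nearest to $T$. By Chebyshev's inequality, $\varphi$ meets the power requirement for large $n$. Under the null $\mathbf ET=\alpha$, so $|\mathbf E\varphi-\alpha|\le\mathbf E\,\mathrm{dist}(T,I)$.

Fix $\varepsilon>0$, and distinguish three cases.

- By (4.8), there is $x_0\in(0,1)$ such that $T\in I$ whenever $|x|\le x_0$ and $y\le x_0$.
- Lemma 4.6 gives $\mathrm{dist}(\Psi(x),I)\le a'x^{2q}$. So by (4.8), there is $\theta\in(0,1)$ such that $\mathrm{dist}(T,I)\le(a'+\varepsilon)U_q^2$ whenever $|x|\ge x_0$ and $y\le\theta|x|$.
- Otherwise $y>\theta\max(|x|,x_0)$, and then $\mathrm{dist}(T,I)\le1+|T|\le Cy^{2q+2}$.

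The moment bound gives $\mathbf Ey^{2q+2}=O(r^{-2q-2})$. Hence, uniformly over null laws,
$$
|\mathbf E\varphi-\alpha|\le(a'+\varepsilon+o(1))\,q!\,r^{-2q}.
$$
Let $\varepsilon\downarrow0$ and $\beta'\downarrow\beta$. ∎

**Proof of Corollary 2.1:** (i) Lemmas 4.1(iii) and 4.2 give $\|\overline X-\mu\|_k\le C/b_n$. The upper bound follows from Markov's inequality and Lemma 4.5. For $m=\lfloor n/b_n^2\rfloor$, the bound (2.1) is at most $b_n^{-2(j-1)}\le b_n^{-j}$. So $\mathscr B_n(m)\subset\mathscr S_n$, and Lemma 4.7 gives the lower bound.

(ii) At $\delta=n^{-q/(2q+1)}$, Theorem 2.3 gives $\omega^*\asymp\delta$. The claim follows because $\omega^*$ is nonincreasing in $\delta$.

(iii) Suppose that $\omega^*(K/\sqrt n;\mathscr Q_n(D))\to0$ along a subsequence. Choose $r_n\to\infty$ so slowly that this quantity is $o(r_n^{-2q})$ and $r_n=o(\sqrt n)$. By monotonicity, this contradicts Theorem 2.3 at $\delta=r_n/\sqrt n$. ∎
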